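# Anchored momentum EM algorithms for maximum likelihood in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting the weights of a mixture of $d$ known components to $n$ observations by maximum likelihood, a problem that also covers Poisson inverse problems and log-optimal portfolios. The EM algorithm reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log d)$ passes over the likelihood matrix $A$. We add momentum and replace the fitted density by a regularized, sampled estimate, yielding the anchored momentum EM method (AMEM). For every nonnegative $A$, it runs in time $\tilde O(\mathrm{nnz}(A)+(n+d)/\varepsilon)$. In particular, for $d\ge n$, the total log-likelihood is maximized to within an additive constant in time $\tilde O(nd)$. A second form of the method minimizes an expected logarithmic loss in time $\tilde O(d^2/\varepsilon)$. This improves the previous $\tilde O(d^2/\varepsilon^2)$, and we prove a matching lower bound up to logarithms. The same analysis gives time $\tilde O(nd^2+d^3/\varepsilon)$ for maximum likelihood quantum state tomography.

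## 1. Introduction

Let $A\in\mathbb R_{\ge0}^{n\times d}$ have no zero row, where $d\ge2$, and let $w\in\mathbb R^n_{>0}$ be a probability vector. The task is to minimize, to additive accuracy $\varepsilon\in(0,1]$,

$$f(x)=-\sum_{i=1}^n w_i\log (Ax)_i,\qquad x\in\Delta_d=\{x\ge0:\|x\|_1=1\}.\tag{1}$$

This problem arises in nonparametric maximum likelihood and empirical Bayes [16], exemplar-based clustering [19], emission tomography [26], and portfolio selection [9]. Its matrix version, used in quantum state tomography, is

$$f(X)=-\sum_{i=1}^n w_i\log\operatorname{tr}(A_iX),\qquad X\in\mathcal D=\{X\succeq0:\operatorname{tr}X=1\},\tag{2}$$

where the $A_i$ are nonzero positive semidefinite $d\times d$ matrices. We call (1) the *classical case*; it is (2) with diagonal matrices. In general, neither the objective nor its gradient is Lipschitz.

Traditional methods evaluate a full gradient at each iteration. The EM algorithm, also known as the Richardson–Lucy or Cover iteration, and its matrix analogue need $O(\varepsilon^{-1}\log d)$ iterations [8, 20]. Bregman gradient and Frank–Wolfe methods have the same dependence on $\varepsilon$ [3, 30]. Accelerated Bregman methods often show the rate $O(k^{-2})$ in practice [14], although smoothness relative to the entropy does not by itself permit acceleration [1]. Even at the rate $O(k^{-2})$, a full-gradient method pays $\mathrm{nnz}(A)/\sqrt\varepsilon$, where $\mathrm{nnz}(A)$ is the number of nonzero entries. Second-order methods reach high accuracy, but must solve linear systems.

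Another paradigm samples the observations. Soft-Bayes [21, 22] and the dual averaging method of Tsai, Cheng and Li [25] solve (1) in time $\tilde O(d^2/\varepsilon^2)$, and the latter solves (2) in time $\tilde O(d^3/\varepsilon^2)$. To our knowledge, these are the best stochastic bounds that make no assumption on the data. The design of accelerated or variance-reduced methods for these problems is left open in [25]. Existing analyses of variance reduction [15] for EM and Bregman methods [7, 12] are local or involve additional regularity constants.

For matrix games and positive linear programs, both the primal and the dual products can be sampled [4, 13, 17]. The closest result in form is that of Koufogiannakis and Young [17], who solve packing and covering programs in time $\tilde O(\mathrm{nnz}(A)+(n+d)/\varepsilon^2)$. Obtaining $1/\varepsilon$ for (1) requires using the curvature of the logarithm, which is unbounded.

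We study a discretization of the momentum dynamics

$$(T+t)\,\dot s=Az-s,\qquad \dot z_j=\eta z_j\big(g_j(s)-\langle g(s),z\rangle\big),\qquad g_j(s)=\sum_i\frac{w_iA_{ij}}{s_i}.\tag{3}$$

Setting $s=Az$ in the second equation gives the EM flow. In (3), as in accelerated mirror descent [18], $s$ is instead a running average of $Az$. Sampling errors in $Az$ therefore average out, and $O(n+d)$ sampled entries per step suffice.

### 1.1. Contributions

For dense data, the running times compare as follows, up to logarithms.

| Method | Classical case (1) | Matrix case (2), $n\ge d$ |
|---|---|---|
| EM [8, 20] | $nd/\varepsilon$ | $nd^2/\varepsilon$ |
| Stochastic dual averaging [25] | $d^2/\varepsilon^2$ | $d^3/\varepsilon^2$ |
| AMEM, Proposition 1 | $nd+(n+d)/\varepsilon$ | $nd^2+d^3/\varepsilon$ |
| AMEM on a subsample, Proposition 3 | $d^2/\varepsilon$ | |

The work is organized as follows.

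- Section 2 defines *anchors*, which are fitted densities with a bounded gradient, and a regularization that produces them.
- Section 3 introduces AMEM and its two sampling schemes.
- Section 4 proves the running times by a Lyapunov analysis. This answers the variance reduction question of [25] for both (1) and (2).
- Section 5 shows that minimizing an expected logarithmic loss over $\Delta_d$ has complexity $\tilde\Theta(d^2/\varepsilon)$.

The remaining proofs are given in the appendices.

Throughout, $L=\log(4d/\varepsilon)$, and $\tilde O$ hides powers of $L$ only. Real arithmetic, scalar exponentials and logarithms, and uniform random draws have unit cost. An eigendecomposition costs $O(d^3)$.

## 2. Anchors and Regularization

We use the notation of (2). In the classical case, all matrices below are diagonal and are identified with vectors. Write $\langle X,Y\rangle=\operatorname{tr}(XY)$, and define

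$$(\mathcal AX)_i=\langle A_i,X\rangle,\qquad G(s)=\sum_i\frac{w_iA_i}{s_i}\quad(s\in\mathbb R^n_{>0}).$$

Thus $\nabla f(X)=-G(\mathcal AX)$. A *pass* is one evaluation of $\mathcal A$ and of $G$. Inequalities between vectors are entrywise.

Fix a minimizer $X^*$ with value $f^*$, and let $s^*=\mathcal AX^*$ and $G^*=G(s^*)$. First-order optimality states that $\langle G^*,X\rangle\le\langle G^*,X^*\rangle=1$ on $\mathcal D$. Hence

$$G^*\preceq I,\qquad G^*X^*=X^*,\qquad \sigma(X):=1-\langle G^*,X\rangle\ge0\quad(X\in\mathcal D).\tag{4}$$

Let $\omega(t)=t-1-\log t$. We will use the elementary facts

$$\omega(t)=(\sqrt t-1)^2+2\omega(\sqrt t)\ge(\sqrt t-1)^2,\qquad \omega(t)\le(t-1)^2\ \text{ for }t\ge\tfrac12.\tag{5}$$

Our Lyapunov function measures the distance from $s$ to $s^*$ in both directions:

$$\Psi(s)=\sum_iw_i\,\omega\Big(\frac{s_i}{s_i^*}\Big),\qquad \Phi(s)=\sum_iw_i\,\omega\Big(\frac{s_i^*}{s_i}\Big),\qquad \mathcal E=\Psi+\frac{\Phi}{10}.$$

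Momentum will contract $\Psi$, while $\Phi$ will control the variance.

**Definition 1.** A vector $a\in\mathbb R^n_{>0}$ is an *anchor* if $G(a)\preceq5I$.

An anchor need not have the form $\mathcal AX$. We construct anchors using matrix multiplicative weights [2].

**Definition 2.** Given $s\in\mathbb R^n_{>0}$, let $s^0=s$ and $R=\lceil7\log d\rceil$. For $l=1,\dots,R$:

1. Let $P_l\in\mathcal D$ be proportional to $\exp\big(\frac1{10}\sum_{1\le j<l}G(s^j)\big)$. Put $u=\mathcal AP_l$ and $h(\theta)=\sum_iw_iu_i/(s_i^{l-1}+\theta u_i)$.
2. If $h(0)\le2$, let $\theta=0$. Otherwise, take the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ with $h(\theta)\ge1$.
3. Set $s^l=s^{l-1}+\theta u$.

The *regularization* of $s$ is $\operatorname{Reg}(s)=s^R$.

The following lemma, proved in Appendix A.1, shows that regularization never increases the Lyapunov function.

**Lemma 1.** Suppose that $G(s)\preceq10I$, and that $s_i\ge2^{-k}\operatorname{tr}A_i$ for all $i$ and some integer $k\ge0$. Then $a=\operatorname{Reg}(s)$ is an anchor, $a\ge s$, and $\mathcal E(a)\le\mathcal E(s)$. Each round takes one pass, one matrix exponential, and $O(n(k+1))$ further operations.

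## 3. Anchored Momentum EM Method

An *epoch* starts from an anchor $a$, with $S_0=Ta$ and $Z_0=I/d$. Write $s_t=S_t/(T+t)$.

At step $t\in\{0,\dots,T-1\}$, we draw two independent nonnegative *forward estimates* $\hat u_t,\hat u_t'$ of $\mathcal AZ_t$, and set

$$S_{t+1}=S_t+\hat u_t,\qquad \tilde s_t=\frac{S_t+\hat u_t'}{T+t+1}.\tag{6}$$

We then draw a *backward estimate* $\hat G_t$ of $G(\tilde s_t)$ with fresh randomness, and define $Z_{t+1}\in\mathcal D$ by

$$Z_{t+1}\propto\exp\Big(\log Z_t+\log\big(I+\eta(\hat G_t-I)\big)\Big),\qquad\eta=10^{-3}.\tag{7}$$

Update (7) is the Prod or Soft-Bayes rule [5, 22], in the matrix form of [21]. Evaluating gradients at running averages follows [11, 28]. The look-ahead point $\tilde s_t$ already responds to $Z_t$, but is conditionally independent of the noise stored in $S_{t+1}$.

Both $s_t$ and $\tilde s_t$ remain at least $a/2$ during an epoch. For $s\ge a/2$, write $q_i=a_i/s_i\in(0,2]$. We use either of the following schemes.

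**Entry sampling (classical case).** Let $c_j=G(a)_{jj}\le5$. For $c_j>0$, define the Markov kernel

$$K(i\mid j)=\frac{w_iA_{ij}}{a_ic_j}.$$

For the forward estimate at $z$, put $\zeta=\sum_jc_jz_j\le5$. Independently $n$ times, draw $j$ with probability $c_jz_j/\zeta$, and then draw $i\sim K(\cdot\mid j)$. If row $i$ is drawn $N_i$ times, set

$$\hat u_i=\beta_iN_i,\qquad \beta_i=\frac{\zeta a_i}{nw_i}\le\frac{5a_i}{nw_i}.\tag{8}$$

Each $N_i$ is binomial, and $\mathbb E\hat u=Az$.

For the backward estimate at $s$, draw one row $i_j\sim K(\cdot\mid j)$ for each column, and set $\hat G_{jj}=c_jq_{i_j}$. If $c_j=0$, set $\hat G_{jj}=0$.

**Row sampling (both cases).** The forward estimate is exact: $\hat u=\mathcal AZ$. For the backward estimate, draw $m=d\lceil\log_2(dT)\rceil$ independent rows $i_1,\dots,i_m$, with probabilities proportional to $w_i\operatorname{tr}A_i/a_i$. Let

$$Y_k=\frac{\operatorname{tr}G(a)}{m}\,\frac{A_{i_k}}{\operatorname{tr}A_{i_k}},\qquad \hat G^\circ=G(a)+\sum_{k=1}^m(q_{i_k}-1)Y_k.\tag{9}$$

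Set $\hat G=\hat G^\circ$ if $\sum_kY_k\preceq30I$, and $\hat G=I$ otherwise.

Both schemes satisfy $\hat G\succeq-30I$, so (7) is well defined. The complete method is given below, where $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: AMEM**
>
> **Data:** matrices $A_i$, weights $w_i$, accuracy $\varepsilon$, a sampling scheme.
>
> 1. Set $T=\lceil C_0L^2/\varepsilon\rceil$, $M=\lceil6\log(dT)\rceil$, and $a_i=\operatorname{tr}A_i$.
> 2. Repeat $M$ times: draw $\tau$ uniformly from $\{1,\dots,T\}$, run $\tau$ steps of an epoch from $a$, and set $a\leftarrow\operatorname{Reg}(s_\tau)$.
> 3. Run all $T$ steps of an epoch from $a$, and let $\bar Z=\frac1T\sum_{t<T}Z_t$.
>
> **Result:** $\hat X=(1-\frac\varepsilon4)\bar Z+\frac{\varepsilon}{4d}I$.

The initial vector is an anchor, since $\operatorname{tr}G(a)=1$. Since $s_\tau\ge a/2$, Lemma 1 applies after every epoch, with $k\le M$.

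### 3.1. Computational Considerations

There are $M=O(L)$ regularizations. Together they take $O(L^2)$ passes and matrix exponentials, and $O(L^3n)$ further operations. At the start of each epoch, we build alias tables [27] for the distributions that depend on $a$. This takes linear time and allows each draw in constant time. The total number of steps is $O(L^3/\varepsilon)$.

With entry sampling, a step builds one alias table of size $d$, makes $O(n+d)$ draws, and updates $S_t$ and $z_t$. It costs $O(n+d)$.

With row sampling, we store $\sum_{k<t}Z_k$ and use

$$S_{t,i}=Ta_i+\Big\langle A_i,\sum_{k<t}Z_k\Big\rangle.$$

Here $\tilde s_t=s_{t+1}$, and only its $m=O(dL)$ sampled coordinates are evaluated. A step costs $O(drL)$ in the classical case if each row has at most $r$ nonzero entries, and $O(d^3L)$ in the matrix case. One pass recovers all of $s_\tau$ at the end of the epoch.

## 4. Convergence for Arbitrary Data

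Our main result is the following.

**Proposition 1.** With either sampling scheme, Algorithm 1 satisfies $\mathbb Ef(\hat X)-f^*\le\varepsilon$. Its running time is:

- **(a)** $O\big(L^2\,\mathrm{nnz}(A)+L^3(n+d)/\varepsilon\big)$ for (1), with entry sampling;
- **(b)** $O\big(L^3\,\mathrm{nnz}(A)+L^4dr/\varepsilon\big)$ for (1), with row sampling, if each row has at most $r$ nonzero entries;
- **(c)** $O\big(L^3nd^2+L^4d^3/\varepsilon\big)$ for (2), with row sampling.

The running times follow from Section 3.1. The error bound is proved in three steps.

- Section 4.1 bounds the two sampling errors.
- Section 4.2 derives a Lyapunov inequality for one epoch.
- Section 4.3 iterates this inequality and converts it into a bound on $f$.

### 4.1. Sampling Errors

The backward error can be large in some directions. However, its second moment is small when tested against the unknown optimum.

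**Lemma 2.** Let $a$ be an anchor and $s\ge a/2$. In both schemes, the backward estimate at $s$ satisfies

$$\|\mathbb E\hat G-G(s)\|_{\rm op}\le\frac1T,\qquad \mathbb E\langle X^*,(\hat G-I)^2\rangle\le100\big(\Phi(s)+\Phi(a)\big).$$

The proof is in Appendix A.2. This is the only second moment that appears in the standard regret bound for (7) [5, 21], which we recall.

**Lemma 3.** Let $E_t=\hat G_t-I$. For every $k\le T$,

$$\sum_{t<k}\langle E_t,X^*-Z_t\rangle\le\frac{\log d}\eta+\eta\sum_{t<k}\langle X^*,E_t^2\rangle.$$

*Proof.* Let $\Lambda_k=\sum_{t<k}\log(I+\eta E_t)$, so that $Z_k\propto e^{\Lambda_k}$. The Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for Hermitian matrices gives

$$\operatorname{tr}e^{\Lambda_{t+1}}\le(1+\eta\langle Z_t,E_t\rangle)\operatorname{tr}e^{\Lambda_t}.$$

Therefore $\langle X^*,\Lambda_k\rangle\le\log\operatorname{tr}e^{\Lambda_k}\le\log d+\eta\sum_{t<k}\langle Z_t,E_t\rangle$. Since $\eta E_t\succeq-\frac12I$, (5) gives $\log(I+\eta E_t)\succeq\eta E_t-\eta^2E_t^2$. Substituting and dividing by $\eta$ proves the claim. ∎

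For the forward error, the difficulty is that $(Az_t)_i$ may be much larger than $a_i$. The next bound telescopes in time regardless of its size.

**Lemma 4.** Let $S,\beta>0$, and let $N,N'$ be independent $\mathrm{Bin}(n,p)$ variables. For $U=S+\beta N$ and $U'=S+\beta N'$,

$$\mathbb E\,\omega(U/U')\le\beta\,\mathbb E\Big[\frac1S-\frac1U\Big].$$

*Proof.* Let $\mu=\beta np$ and $N_-\sim\mathrm{Bin}(n-1,p)$. For any function $\varphi$, we have $\mathbb E[\beta N\varphi(N)]=\mu\,\mathbb E\varphi(N_-+1)$. Moreover, $N$ stochastically dominates $N_-$, and $\mathbb E\log(U/U')=0$ by symmetry. Thus

$$\begin{aligned}\mathbb E\,\omega(U/U')=\mathbb E\frac{\mu-\beta N}{U}&\le\mu\,\mathbb E\Big[\frac1{S+\beta N_-}-\frac1{S+\beta+\beta N_-}\Big]\\&\le\frac\beta S\,\mathbb E\frac\mu{S+\beta+\beta N_-}=\frac\beta S\,\mathbb E\frac{\beta N}U.\end{aligned}$$

The last expression equals the claimed bound. ∎

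### 4.2. Lyapunov Analysis of One Epoch

**Proposition 2.** Let $C_d=1000\log d+12$. For an epoch started from a fixed anchor $a$, and for every $1\le k\le T$,

$$(T+k)\,\mathbb E\Psi(s_k)+\frac9{10}\sum_{t=1}^k\mathbb E\Phi(s_t)+\sum_{t<k}\mathbb E\sigma(Z_t)\le T\mathcal E(a)+C_d.\tag{10}$$

*Proof.* Let $\ell_t$ be the affine function tangent to $\Psi$ at $\tilde s_t$. For $p>0$,

$$\Psi(p)=\ell_t(p)+D(p,\tilde s_t),\qquad D(p,s):=\sum_iw_i\,\omega(p_i/s_i)\ge0.$$

Since $(T+t+1)s_{t+1}=(T+t)s_t+\hat u_t$, it follows that

$$(T+t+1)\Psi(s_{t+1})\le(T+t)\Psi(s_t)+\ell_t(\hat u_t)+2T\,D(s_{t+1},\tilde s_t).\tag{11}$$

Given the past, $\hat u_t$ is unbiased and independent of $\tilde s_t$. Hence $\mathbb E\ell_t(\hat u_t)=\mathbb E\ell_t(\mathcal AZ_t)$. We have $\ell_t(s^*)=-\Phi(\tilde s_t)$ and $\partial_i\Psi(s)=w_i(1/s_i^*-1/s_i)$, so

$$\ell_t(\mathcal AZ_t)=-\Phi(\tilde s_t)-\sigma(Z_t)+\langle G(\tilde s_t),X^*-Z_t\rangle.\tag{12}$$

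The matrix $X^*-Z_t$ has trace zero and trace norm at most $2$. Lemmas 2 and 3 therefore give

$$\sum_{t<k}\mathbb E\langle G(\tilde s_t),X^*-Z_t\rangle\le2+1000\log d+\frac1{10}\sum_{t<k}\big(\mathbb E\Phi(\tilde s_t)+\Phi(a)\big).\tag{13}$$

With row sampling, the last term of (11) vanishes. With entry sampling, apply Lemma 4 to each row, conditionally on the past. Using (8) and $S_{0,i}=Ta_i$,

$$2T\sum_{t<k}\mathbb ED(s_{t+1},\tilde s_t)\le2T\sum_i\frac{5a_i}n\,\mathbb E\sum_{t<k}\Big(\frac1{S_{t,i}}-\frac1{S_{t+1,i}}\Big)\le10.\tag{14}$$

Sum (11) over $t<k$ and insert (12)–(14). Finally, $\tilde s_t$ and $s_{t+1}$ have the same law, so $\mathbb E\Phi(\tilde s_t)=\mathbb E\Phi(s_{t+1})$. This yields (10). ∎

### 4.3. Convergence of the Objective

Write $\Gamma(a)=\mathcal E(a)+C_d/T$. Proposition 2 controls the noisy vector $s_t$. The following lemma, proved in Appendix A.3, transfers this control to the output.

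**Lemma 5.** Conditionally on the anchor $a$ of the last epoch,

$$\mathbb Ef(\hat X)-f^*\le\frac\varepsilon2+2200\,L\,\Gamma(a).$$

*Proof of Proposition 1.* Condition on the anchor $a$ of an epoch in step 2. By (10),

$$\mathbb E\Psi(s_\tau)\le\sum_{k=1}^T\frac{\Gamma(a)}{T+k}\le\Gamma(a)\log2,\qquad \mathbb E\Phi(s_\tau)\le\frac{10}9\Gamma(a).$$

Since $\log2+\frac19<\frac56$, Lemma 1 gives the contraction

$$\mathbb E\,\mathcal E(\operatorname{Reg}(s_\tau))\le\frac56\Big(\mathcal E(a)+\frac{C_d}T\Big).$$

The initial anchor satisfies $a\ge s^*$. Consequently, both $\Psi(a)$ and $\Phi(a)$ are at most $\sum_iw_ia_i/s_i^*=\operatorname{tr}G^*\le d$. Since $(5/6)^M\le1/(dT)$, the last anchor satisfies

$$\mathbb E\,\mathcal E(a)\le\frac2T+\frac{5C_d}T,\qquad \mathbb E\,\Gamma(a)\le\frac{7C_d}T.$$

As $C_d=O(L)$, Lemma 5 bounds the expected error by $\varepsilon/2+O(L^2/T)$. This is at most $\varepsilon$ when $C_0$ is large enough. ∎

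Substituting $\varepsilon=1/n$ in part (a), and $\varepsilon=d/n$ in parts (b) and (c), gives running times nearly linear in the size of a dense input.

**Corollary 1.** Let $w_i=1/n$.

1. If $d\ge n$, the total log-likelihood $-nf$ in (1) can be maximized to expected additive error $1$ in time $\tilde O(nd)$.
2. If $n\ge d$, it can be maximized to expected additive error $d$ in time $\tilde O(nd)$ for (1), and $\tilde O(nd^2)$ for (2).

**Remark 1.** Consider $d=n$, as when one component is placed at each observation [19], and take $\varepsilon=1/n$. Up to logarithms, the bound for EM is $n^3$ and that of [25] is $n^4$. A full-gradient method with rate $O(k^{-2})$ would give $n^{5/2}$, while AMEM gives $n^2$.

**Remark 2.** For failure probability $\delta$, make $\lceil\log_2(1/\delta)\rceil$ independent runs at accuracy $\varepsilon/2$ and keep the best output. Each run succeeds with probability at least $1/2$, by Markov's inequality.

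## 5. Optimal Complexity for the Expected Logarithmic Loss

We now turn to the stochastic problem of [25] in the classical case. Given independent copies of a random vector $v\in\mathbb R^d_{\ge0}\setminus\{0\}$, the goal is to minimize

$$\mathcal R(x)=\mathbb E[-\log\langle v,x\rangle],\qquad x\in\Delta_d.$$

Rescaling $v$ does not change differences of losses, so we assume $\max_jv_j=1$. Let $\mathcal R^*$ be the minimum. Each sample is given as a list of $r$ index–value pairs that includes all of its nonzero entries. The dense case is $r=d$.

**Proposition 3.** For every law of $v$, one can compute $\hat x\in\Delta_d$ such that $\mathcal R(\hat x)-\mathcal R^*\le\varepsilon$ with probability at least $9/10$, using $O(L^2d/\varepsilon)$ samples and time $O(L^5dr/\varepsilon)$.

**Proposition 4.** Let $r$ be an even divisor of $d$, and let $\varepsilon\le1/64$. Suppose that a randomized algorithm reads at most $Q$ values, chosen adaptively from any number of samples. If it achieves excess risk at most $\varepsilon$ with probability at least $9/10$ for every law, then

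$$Q>\frac{dr}{6400\,\varepsilon}.$$

The upper bound applies Proposition 1(b) to the empirical loss. The lower bound hides the informative entry of each sample within its list. Both proofs are in Appendix B. Together, they determine the complexity up to logarithms: it is $\tilde\Theta(dr/\varepsilon)$, and $\tilde\Theta(d^2/\varepsilon)$ for dense samples.

## 6. Discussion

This work shows that the likelihoods (1) and (2) can be maximized with polylogarithmically many passes over the data, with the remaining work done by sampling. No bound on likelihood ratios or condition numbers is needed. For the classical expected logarithmic loss, the resulting running time is optimal up to logarithms.

We do not claim that the terms $(n+d)/\varepsilon$ and $d^3/\varepsilon$ in Proposition 1 are optimal. The gain of part (a) over EM disappears when $\mathrm{nnz}(A)=O(n+d)$, and part (c) improves on [25] only when $\varepsilon$ is below roughly $\sqrt{d/n}$. The constants have not been optimized, and the method has not been tested numerically. One open question is whether time $\tilde O(nd+d/\varepsilon)$ is possible for (1). This would extend the first part of Corollary 1 to all $n$ and $d$.

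## Appendix A. Proofs for the Convergence Analysis

### A.1. Regularization: proof of Lemma 1

Consider round $l$ of Definition 2. Since $u_i\le\operatorname{tr}A_i\le2^ks_i^{l-1}$, we have $h(2^{-k})\ge h(0)/2$. The search for $\theta$ therefore ends within $k+1$ trials. Also, $h(1)\le1$ and $h(\theta)\le2h(2\theta)$. In every case, the chosen $\theta$ satisfies

$$\langle P_l,G(s^l)\rangle=h(\theta)\le2.$$

**The output is an anchor.** The vectors $s^l$ increase, so $0\preceq G(s^l)\preceq10I$. Use the Golden–Thompson inequality and the bound $e^V\preceq I+(e-1)V$ for $0\preceq V\preceq I$. These give

$$\operatorname{tr}\exp\Big(\frac1{10}\sum_{l=1}^RG(s^l)\Big)\le d\Big(1+\frac{e-1}5\Big)^R.$$

Consequently,

$$R\,G(s^R)\preceq\sum_{l=1}^RG(s^l)\preceq\big(10\log d+2(e-1)R\big)I\preceq5RI.$$

**The Lyapunov function does not increase.** Suppose that $\theta>0$, and let $p=s^{l-1}+tu$ for $t\in[0,\theta]$. Then $h(t)\ge1$, while $\sum_iw_iu_i/s_i^*\le1$ by (4). Hence

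$$\frac{d}{dt}\Psi(p)=\sum_i\frac{w_iu_i}{s_i^*}-h(t)\le0.$$

By Cauchy–Schwarz and the same bound, $h(t)^2\le\sum_iw_iu_is_i^*/p_i^2$. Therefore

$$\frac d{dt}\Phi(p)=h(t)-\sum_i\frac{w_iu_is_i^*}{p_i^2}\le h(t)-h(t)^2\le0.\qquad∎$$

### A.2. Backward estimates: proof of Lemma 2

Put $\rho_i=s_i^*/a_i$ and $\rho_i'=s_i^*/s_i=\rho_iq_i$. Then $\Phi(a)=\sum_iw_i\omega(\rho_i)$ and $\Phi(s)=\sum_iw_i\omega(\rho_i')$.

**Entry sampling.** The estimate is unbiased. Fix $j$ with $x_j^*>0$. By (4), $K^*(i\mid j)=w_iA_{ij}/s_i^*$ is a probability distribution, whose expectation we denote by $\mathbb E^*_j$. We have

$$c_j=\mathbb E_j^*\rho,\qquad K(i\mid j)=K^*(i\mid j)\,\rho_i/c_j.$$

Since $0\le\hat G_{jj}\le10$ and $(\sqrt{10}+1)^2\le18$, a change of measure and (5) give

$$\begin{aligned}\mathbb E(\hat G_{jj}-1)^2&\le18\,\mathbb E\big(\hat G_{jj}^{1/2}-1\big)^2=18\,\mathbb E_j^*\big(\sqrt{\rho'}-\sqrt{\rho/c_j}\big)^2\\&\le36\,\mathbb E_j^*\big[\omega(\rho')+\omega(\rho/c_j)\big].\end{aligned}$$

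Moreover, $\mathbb E_j^*\omega(\rho/c_j)=\log c_j-\mathbb E_j^*\log\rho\le\mathbb E_j^*\omega(\rho)$. Multiply by $x_j^*$ and sum over $j$. Since $\sum_jx_j^*K^*(i\mid j)=w_i$, the second moment is at most $36(\Phi(s)+\Phi(a))$.

**Row sampling: bias.** For every function $\varphi$ of the row index,

$$m\,\mathbb E[\varphi(i_1)Y_1]=\sum_i\varphi(i)\frac{w_iA_i}{a_i},\qquad 0\preceq Y_1\preceq\frac{5d}mI\preceq5I.\tag{15}$$

In particular, $\mathbb E\hat G^\circ=G(s)$ and $\mathbb E\sum_kY_k=G(a)\preceq5I$.

We use the following matrix Chernoff bound [24]. If independent positive semidefinite $d\times d$ matrices have norms at most $B$, and the mean of their sum has norm at most $\mu$, then their sum has norm at least $t\ge e\mu$ with probability at most $d(e\mu/t)^{t/B}$.

Taking $B=5d/m$, $\mu=5$ and $t=30$ shows that $\hat G\ne\hat G^\circ$ with probability at most $d\,2^{-6m/d}\le d(dT)^{-6}$. Since $|q_i-1|\le1$, we always have $\|\hat G^\circ-I\|_{\rm op}\le5d+6$. The bias is thus at most $(5d+6)d(dT)^{-6}\le1/T$.

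**Row sampling: second moment.** Write $G=G(s)$. As $\hat G-I$ is either $\hat G^\circ-I$ or zero,

$$\mathbb E(\hat G-I)^2\preceq\mathbb E(\hat G^\circ-G)^2+(G-I)^2.\tag{16}$$

By independence and (15), the first term is at most

$$m\,\mathbb E[(q_{i_1}-1)^2Y_1^2]\preceq5\sum_i(q_i-1)^2\frac{w_iA_i}{a_i}.$$

Since $q_i\le2$,

$$\rho_i(q_i-1)^2\le6\big(\sqrt{\rho_i'}-\sqrt{\rho_i}\big)^2\le12\big(\omega(\rho_i')+\omega(\rho_i)\big).$$

Tested against $X^*$, the first term of (16) therefore contributes at most $60(\Phi(s)+\Phi(a))$.

For the second term, $G^*X^*=X^*$ gives $\langle X^*,(G-I)^2\rangle=\langle X^*,(G-G^*)^2\rangle$. Let $y_i^\pm=s_i^{-1/2}\pm(s_i^*)^{-1/2}$ and $V_\pm=\sum_iw_i(y_i^\pm)^2A_i$. Then

$$\begin{pmatrix}V_+&G-G^*\\G-G^*&V_-\end{pmatrix}=\sum_iw_i\begin{pmatrix}y_i^+\\y_i^-\end{pmatrix}\begin{pmatrix}y_i^+\\y_i^-\end{pmatrix}^{\!\top}\otimes A_i\succeq0.$$

We have $V_+\preceq2(G+G^*)\preceq22I$. Replacing $V_+$ by $22I$ and taking a Schur complement gives $(G-G^*)^2\preceq22V_-$. Finally,

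$$\langle X^*,V_-\rangle=\sum_iw_i\big(\sqrt{\rho_i'}-1\big)^2\le\Phi(s).$$

The total is at most $82\Phi(s)+60\Phi(a)$. ∎

### A.3. Recovering the solution: proof of Lemma 5

Write $\Gamma=\Gamma(a)$. Taking $k=T$ in (10) gives

$$\mathbb E\Psi(s_T)\le\Gamma/2,\qquad\mathbb E\sigma(\bar Z)\le\Gamma.\tag{17}$$

By definition, we also have $\Psi(a)\le\Gamma$ and $160/T\le\Gamma$.

Let $b_i=(\mathcal A\bar Z)_i/s_i^*$ and $\gamma(t)=\min\{t^2,|t|\}$. Since $s_i^*\le\operatorname{tr}A_i$,

$$\frac{(\mathcal A\hat X)_i}{s_i^*}\ge\Big(1-\frac\varepsilon4\Big)\max\{b_i,e^{-L}\}.$$

For all $b\ge0$, we have $b-1-\log\max\{b,e^{-L}\}\le4L\gamma(b-1)$. For $b\ge\frac12$, the left side is $\omega(b)\le\gamma(b-1)$. For $b<\frac12$, it is at most $L$, while $\gamma(b-1)\ge\frac14$. As $\sigma(\bar Z)=\sum_iw_i(1-b_i)$, we obtain

$$f(\hat X)-f^*\le\frac\varepsilon2+\sigma(\bar Z)+4L\sum_iw_i\gamma(b_i-1).\tag{18}$$

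Define

$$\alpha_i=\frac{a_i}{s_i^*},\qquad \pi_i=\frac{s_{T,i}}{s_i^*},\qquad\xi_i=\frac1{Ts_i^*}\sum_{t<T}\big(\hat u_{t,i}-(\mathcal AZ_t)_i\big).$$

By (6), $b_i-1=2(\pi_i-1)-(\alpha_i-1)-\xi_i$. Considering $t\le2$ and $t\ge2$ separately shows that $\gamma(t-1)\le6(\sqrt t-1)^2\le6\omega(t)$. Together with $\gamma(4t)\le16\gamma(t)$, this gives

$$\gamma(b_i-1)\le16\big(6\omega(\pi_i)+6\omega(\alpha_i)+\gamma(\xi_i)\big).\tag{19}$$

With row sampling, $\xi=0$. With entry sampling, $\xi_i$ is a sum of martingale differences, and the conditional variance of $\hat u_{t,i}$ is at most $\beta_i(Az_t)_i$. Using (8) and $\hat u_t\ge0$,

$$\mathbb E\xi_i^2\le\frac{5\alpha_i\,\mathbb Eb_i}{nw_iT},\qquad\mathbb E|\xi_i|\le2\,\mathbb Eb_i,\qquad\mathbb Eb_i=2\,\mathbb E\pi_i-\alpha_i\le2\,\mathbb E\pi_i.$$

Since $\alpha_i$ is fixed, it follows that

$$w_i\,\mathbb E\gamma(\xi_i)\le\mathbb E\Big[\pi_i\min\Big\{\frac{10\alpha_i}{nT},4w_i\Big\}\Big].$$

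If $\max\{\pi_i,\alpha_i\}\le4$, the quantity in brackets is at most $160/(nT)$. Otherwise, it is at most $16w_i(\omega(\pi_i)+\omega(\alpha_i))$, because $t\le4\omega(t)$ for $t\ge4$. Summing (19) with weights $w_i$ and using (17),

$$\sum_iw_i\,\mathbb E\gamma(b_i-1)\le16\Big(22\big(\mathbb E\Psi(s_T)+\Psi(a)\big)+\frac{160}T\Big)\le544\,\Gamma.$$

Substituting into (18) proves the lemma, since $1+2176L\le2200L$. ∎

## Appendix B. Proofs for the Expected Logarithmic Loss

### B.1. Upper bound: proof of Proposition 3

The generalization step is the classical likelihood ratio argument [29]. The function $\mathcal R$ is nonnegative, lower semicontinuous, and finite at the uniform vector, so it has a minimizer $x^\circ$. The optimality condition [10, Theorem 16.2.2] states that

$$\mathbb E\frac{\langle v,x\rangle}{\langle v,x^\circ\rangle}\le1\qquad(x\in\Delta_d).\tag{20}$$

Let $\varepsilon_1=c\varepsilon/L$ for a small absolute constant $c$, and put $L_1=\log(4d/\varepsilon_1)$. Draw $n=\lceil dL_1/\varepsilon_1\rceil$ samples, and let $f$ be their empirical loss. Run Algorithm 1 with row sampling and accuracy $\varepsilon_1$. The sample size and running time are as claimed. The output has entries at least $e^{-L_1}$, and $f(\hat x)-f^*\le20\varepsilon_1$ with probability at least $0.95$.

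Let $\mathcal N$ consist of the vectors $x$ with $\|x\|_1\le1$ whose entries are integer powers of $e^{-\varepsilon_1}$ in $[e^{-2L_1},1]$. Then $\log|\mathcal N|=O(dL_1)$. We evaluate $f$ and $\mathcal R$ on $\mathcal N$ by the same formulas.

Fix $x\in\mathcal N$, and put $b(v)=\langle v,x\rangle/\langle v,x^\circ\rangle$. We have $b\ge e^{-2L_1}$, and $\mathbb Eb\le1$ by (20). Moreover,

$$\omega(b)\le8L_1(\sqrt b-1)^2.$$

This follows from (5) if $b\ge\frac14$, and from $\omega(b)\le2L_1$ otherwise. Hence

$$\mathcal R(x)-\mathcal R^*=\mathbb E\omega(b)+1-\mathbb Eb\le16L_1\big(1-\mathbb E\sqrt b\big)\le-16L_1\log\mathbb E\sqrt b.$$

Apply Markov's inequality to $\prod_{i\le n}\sqrt{b(v_i)}$ and take a union bound. With probability at least $0.95$, every $x\in\mathcal N$ satisfies

$$\mathcal R(x)-\mathcal R^*\le8L_1\big(f(x)-f(x^\circ)\big)+\frac{16L_1\log(20|\mathcal N|)}n.$$

Round the entries of $\hat x$ down to obtain $x\in\mathcal N$. Then $\mathcal R(\hat x)\le\mathcal R(x)$ and $f(x)\le f(\hat x)+\varepsilon_1$. On the intersection of the two events, $\mathcal R(\hat x)-\mathcal R^*=O(L_1\varepsilon_1)$. This is at most $\varepsilon$ when $c$ is small enough. ∎

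### B.2. Lower bound: proof of Proposition 4

We use Assouad's method [6, 23]. Let $\delta=4\sqrt\varepsilon\le\frac12$. For $\nu\in\{\pm1\}^{d/2}$, let $v$ be the basis vector $e_J$, where $J$ has distribution

$$p_{2k-1}=\frac{1+\delta\nu_k}d,\qquad p_{2k}=\frac{1-\delta\nu_k}d.$$

The excess risk of $x$ is then $\mathrm{KL}(p\,\|\,x)$. Split the coordinates into consecutive blocks of length $r$. The list for $v$ consists of the block containing $J$, in increasing order.

We strengthen the algorithm by revealing indices for free, and by letting a read reveal both values of a pair $\{2k-1,2k\}$. Call a read a *hit* if the pair contains $J$. We may assume that no pair of a sample is read twice, and that no sample is read after its hit.

**Number of hits.** For every $\nu$, the pair containing $J$ is conditionally uniform over the unread pairs of its block. A read preceded by fewer than $r/4$ reads of the same sample therefore hits with probability at most $4/r$. At most $4Q/r$ samples receive $r/4$ or more reads, and each has at most one hit. If $H_k$ is the total number of hits on pair $k$, then

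$$\sum_k\mathbb E_\nu H_k\le\frac{8Q}r.$$

**Information in the transcript.** Let $\mathbb P_\nu$ be the law of the transcript, including the algorithm's randomness. Let $\nu^k$ be $\nu$ with sign $k$ reversed. Only the outcome of a hit on pair $k$ depends on $\nu_k$, so the chain rule gives

$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu^k})=\delta\log\frac{1+\delta}{1-\delta}\;\mathbb E_\nu H_k\le3\delta^2\,\mathbb E_\nu H_k.$$

Suppose that $Q\le dr/(6400\varepsilon)=dr/(400\delta^2)$. The average of these divergences over $k$ is at most $48\delta^2Q/(dr)<\frac18$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac14$.

**Excess risk.** Estimate $\nu_k$ by the sign of $\hat x_{2k-1}-\hat x_{2k}$, breaking ties arbitrarily. For uniformly random $\nu$, the expected fraction of wrong signs is at least $\frac12(1-\frac14)=\frac38$. Hence, for some $\nu$, this fraction is at least $\frac14$ with probability at least $\frac16$.

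On a pair with a wrong sign, the conditional distributions of $p$ and $\hat x$ differ by at least $\delta/2$ in total variation. Their relative entropy is thus at least $\delta^2/2$. By the chain rule, with probability at least $\frac16$,

$$\mathrm{KL}(p\,\|\,\hat x)\ge\frac{\delta^2}8=2\varepsilon.$$

This contradicts the assumed success probability. ∎
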